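# Lossy Compression of Decimated Non-Gaussian Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery, in mean square, of a random walk from a rate-$R$ encoding of every $M$th value. For Gaussian steps, Murray, Kipnis and Goldsmith expressed the minimal distortion by a water-filling formula. We allow any i.i.d. steps with zero mean, unit variance and a finite moment of some order above two. The formula is then an upper bound that only Gaussian steps attain, and it is exact to first order as $\max\{M,1/R\}\to\infty$. Our main result is the exact leading correction for non-Gaussian steps with all moments finite. Let $\kappa_k$ be the first nonzero cumulant of order at least three. If $M\to\infty$ and $MR$ has a positive finite limit, the minimal distortion lies below the Gaussian formula by $(C+o(1))\kappa_k^2M^{3-k}$, where $C>0$ is an explicit integral over $k$-tuples of frequencies. No density is required, so the simple random walk is included. In the same limit, the Gaussian compress-and-estimate formula holds to first order for every code sequence that is asymptotically optimal for the samples.

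## I. Introduction

Suppose that a sequence $X_1,\dots,X_N$ is to be reproduced from $NR$ nats, while the encoder sees only the subsequence $Y_j=X_{jM}$. Under mean squared error (MSE), the best encoder estimates $X$ from $Y$ and compresses the estimate [4]. This is the *estimate-and-compress* (EC) strategy. In the *compress-and-estimate* (CE) strategy [5], the encoder describes $Y$ as accurately as it can and leaves the estimation to the decoder.

For the Gaussian random walk, Murray, Kipnis and Goldsmith [1] computed the two resulting distortions, $D_{EC}(M,R)$ and $D_{CE}(M,R)$. Their work builds on Berger's analysis of the undecimated walk [3] and has a continuous-time counterpart in [2]. Water-filling is exact there because the Karhunen–Loève coefficients are independent and Gaussian. For a walk with steps $\pm1$, or for a counting process, these coefficients are only uncorrelated.

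In this paper we remove the Gaussian assumption. Let $D^\mu_{EC}$ be the minimal distortion for steps with law $\mu$, of zero mean and unit variance. Our main contribution (Thm. 3) is the expansion
$$D^\mu_{EC}(M,R)=D_{EC}(M,R)-\frac{\kappa_k^2}{k!}\,\theta\,\Gamma_k(\theta)\,M^{3-k}\,(1+o(1)).\tag{1}$$
It holds for every non-Gaussian $\mu$ with all moments finite, as $M\to\infty$ and $MR\to r\in(0,\infty)$. Here $\theta$ is the limiting water level and $\Gamma_k(\theta)\in(0,1]$ is given by (10). Part of the gain comes from predicting frequencies that receive no rate from products of frequencies that do. Assuming only a moment of order above two, we also extend both formulas of [1] to first order (Thms. 2 and 5).

That Gaussian sources are the hardest to compress is classical [6]. The closest earlier bound in the other direction is due to Binia, Zakai and Ziv [7]: the saving in rate is at most the relative entropy between the source and its Gaussian counterpart. When that entropy is finite, the entropic central limit theorem of [8] bounds the gap in (1) from above, with $1$ in place of $\Gamma_k$. This bound is vacuous for discrete steps and does not show that any gain is achievable. By (1), its constant is sharp only for $r\ge\log(1+\sqrt3)$. Pinsker, Prelov and Verdú [9] studied a weak *additive* non-Gaussian contamination, whose leading effect, if it is entropy-regular, depends only on its spectrum. In our problem the spectrum is unchanged and the whole effect comes from higher cumulants.

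Sec. II formulates the problem and Sec. III collects background. Sec. IV contains the results, Sec. V interprets them, and Sec. VI concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Let $X_t=\xi_1+\dots+\xi_t$, with i.i.d. steps of law $\mu$. Throughout, $\mu$ has mean $0$, variance $1$ and a finite absolute moment of some order greater than $2$. Logarithms are natural, $R>0$ and $N=nM$. An encoder $f$ maps $(Y_1,\dots,Y_n)$ to one of at most $e^{NR}$ indices. The best decoder is the conditional mean, with distortion
$$D_f=\frac1N\sum_{t=1}^N\mathbb E\big(X_t-\mathbb E[X_t\mid f]\big)^2 .$$

### A. Optimal Source Coding via EC

The indirect distortion-rate function (DRF) is $D^\mu_{EC}(M,R)=\liminf_{N\to\infty}\inf_fD_f$.

### B. CE Source Coding

A sequence of encoders is *good* if $\frac1n\sum_j\mathbb E(Y_j-\mathbb E[Y_j\mid f])^2$ converges to the DRF of $Y$ at $MR$ nats per sample. We write $D^\mu_{CE}(M,R)$ for any limit point of $D_f$ along any good sequence. Our statements hold for all such choices.

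## III. Background

Let $\int$ denote the average over $\omega\in\mathbb R/2\pi\mathbb Z$, and put
$$S(\omega)=(2\sin(\omega/2))^{-2},\qquad c_M=(1-M^{-2})/6 .$$
For $r>0$ and $|c|\le1/6$, define $\delta^G(r,c)$ and its *water level* $\theta$ by
$$\delta^G(r,c)=\int\min\{\theta,S-c\},\qquad r=\frac12\int\log^+\frac{S-c}{\theta}.\tag{2}$$
The Gaussian formulas of [1] are
$$D_{EC}(M,R)=M\big[c_M+\delta^G(MR,c_M)\big],\tag{3}$$
$$D_{CE}(M,R)=M\Big[c_M+\int\min\{\theta,S\}\,(1-c_M/S)\Big].\tag{4}$$
In (4), $\theta$ is the water level of $(MR,0)$, and the encoder uses a particular random codebook. Differentiating (2), and using $S\sim\omega^{-2}$ near $0$, we get
$$\partial_r\delta^G=-2\theta,\qquad \partial_c\delta^G\big|_{c=0}=-\int\min\{1,\theta/S\},\qquad \lim_{r\to0}r\,\delta^G(r,0)=\frac2{\pi^2}.\tag{5}$$

The estimation step is the same for every $\mu$. The steps between two samples are exchangeable, so $\mathbb E[X\mid Y]$ is the linear interpolation of $Y$. Its average MSE is $Mc_M$.

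Let $W_j=(Y_j-Y_{j-1})/\sqrt M$, $e=W-\mathbb E[W\mid f]$ and $\|x\|_T^2=x^\top Tx$. Orthogonality and a summation over each interpolation interval give
$$D_f=M\Big[c_M+\tfrac1n\mathbb E\|e\|^2_{T^X}\Big],\qquad \tfrac1n\sum_j\mathbb E(Y_j-\mathbb E[Y_j\mid f])^2=\tfrac Mn\mathbb E\|e\|^2_{T^Y},\tag{6}$$
where the positive semidefinite matrices $T^Y,T^X$ are
$$T^Y_{ij}=n+1-\max\{i,j\},\qquad T^X=T^Y-c_MI-\tfrac{M-1}{2M}\mathbf 1\mathbf 1^\top.\tag{7}$$

## IV. Distortion under EC and CE

For an $n\times n$ matrix $T\succeq0$, let
$$d(T,r)=\inf\Big\{\tfrac1n\mathbb E\|W-\mathbb E[W\mid U]\|_T^2:\ I(W;U)\le nr\Big\}.$$
This function is convex and nonincreasing in $r$.

We call the eigenvalues of a circulant matrix, indexed by $\Omega_n=\frac{2\pi}n\mathbb Z_n$, its *symbol*. Let $\mathsf S_n$ have symbol $S(\omega)$ for $\omega\ne0$ and $n^2$ at $\omega=0$. Set
$$\delta_{M,n}(r,c)=d(\mathsf S_n-cI,r),\qquad \delta_M=\liminf_n\delta_{M,n}.$$
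For Gaussian $W$ we write $\delta_n^G$ for $\delta_{M,n}$. It is given by water-filling over $\Omega_n$ and converges to $\delta^G$.

Given $\theta>0$, let $H=(\mathsf S_n-cI)/\theta$, with symbol $h$. Let $A$ have symbol $a=(1-1/h)^+$. The Gaussian test channel is
$$U=AW+G',\qquad G'\sim\mathcal N(0,A-A^2)\ \text{independent of }W.\tag{8}$$
For every $\mu$, the error $W-U$ has covariance $I-A$, and
$$I(W;U)=\tfrac12\sum_{\Omega_n}\log^+h-D\big(P_U\,\|\,\mathcal N(0,A)\big).\tag{9}$$
Hence $\delta_{M,n}\le\delta_n^G$. The next lemma is proved in Appendix A.

**Lemma 1.** Let $r>0$ and $|c|\le1/6$.

(a) Suppose $T_n\succeq0$ differs from $\mathsf S_n-cI$ by a bounded number of matrices $xy^\top$ with $|x|,|y|\le n^{O(1)}$. Then $d(T_n,r)-\delta_{M,n}(r,c)\to0$. This applies to $T^Y$ with $c=0$ and to $T^X$ with $c=c_M$.

(b) $\delta_{M,n}(r,c_M)$ converges as $n\to\infty$, and $D^\mu_{EC}(M,R)=M[c_M+\delta_M(MR,c_M)]$.

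(c) If $M,n\to\infty$ and $(r,c)\to(r_*,c_*)$ with $0<r_*<\infty$, then $\delta_{M,n}(r,c)$ and $\delta_M(r,c)$ tend to $\delta^G(r_*,c_*)$.

### A. Estimate-and-Compress

**Theorem 2.**

(i) For all $M\ge1$ and $R>0$, $D^\mu_{EC}(M,R)\le D_{EC}(M,R)$, with equality if and only if $\mu$ is Gaussian.

(ii) $D^\mu_{EC}(M,R)/D_{EC}(M,R)\to1$ as $\max\{M,1/R\}\to\infty$.

*Proof.* (i) The inequality and the Gaussian case follow from Lemma 1(b). Let $\mu$ be non-Gaussian, and use (8) with the water level of $r=MR$.

As $n\to\infty$, $U_1$ converges in law to $\sum_j\hat a_jW_j$ plus an independent Gaussian, where $\hat a_j$ are the Fourier coefficients of the limit of $a$. Since $\hat a_0>0$, Cramér's decomposition theorem shows that this limit is not Gaussian. Talagrand's inequality $\mathcal W_2^2\le2D$ [10], valid because $A\preceq I$, bounds the divergence in (9) below by $\frac n2\mathcal W_2^2(P_{U_1},\mathcal N(0,A_{11}))$. Here $\mathcal W_2$ is the quadratic Wasserstein distance.

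Thus $\delta_M(r-\eta,c_M)\le\delta^G(r,c_M)$ for some $\eta\in(0,r)$. The function $\delta_M(\cdot,c_M)$ is convex and tends to $0$, so it decreases strictly wherever it is positive. The inequality is therefore strict.

(ii) Pass to a subsequence with $MR\to r\in[0,\infty]$. If $r>0$, then $M\to\infty$. For finite $r$, apply Lemma 1(c). For $r=\infty$, both distortions equal $M(c_M+o(1))$.

If $r=0$, fix $s>0$ and let $L=\lceil s/R\rceil$. Split the times into residue classes modulo $L$. After its first value, each class is a walk whose steps are sums of $L$ steps of $X$. Reveal that first value to the decoder. Lemma 1(a) for $T^Y$ then gives $D^\mu_{EC}(M,R)\ge L\,\delta_L(LR,0)$, and so $\liminf RD^\mu_{EC}\ge s\,\delta^G(s,0)$. By (5), this tends to $2/\pi^2$ as $s\to0$. On the other hand, (3) and (5) give $\limsup RD_{EC}\le2/\pi^2$. ∎

To state the correction, fix $\theta>0$ and let $h=(S-1/6)/\theta$. Call $\omega$ *active* if $h(\omega)>1$ and *inactive* otherwise. Put
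$$a=(1-1/h)^+,\qquad b=(1/h-1)^+ .$$
For a tuple $(\omega_1,\dots,\omega_k)$, let $\nu$ be the number of inactive entries, and let
$$\Pi=\prod_{\omega_l\text{ active}}a(\omega_l),\qquad \beta=\sum_lb(\omega_l).$$
Let $\langle\cdot\rangle$ be the uniform average over tuples with $\sum_l\omega_l=0 \pmod{2\pi}$. Define
$$\Gamma_k(\theta)=\Big\langle \mathbf 1\{\nu\le1\}\,\frac{\Pi}{\Pi+\beta}\Big\rangle .\tag{10}$$
Frequencies near $0$ are active, so $0<\Gamma_k\le1$.

**Theorem 3.** Let $\mu$ be non-Gaussian with all moments finite. Let $k\ge3$ be the least order for which its cumulant $\kappa_k$ is nonzero. If $M\to\infty$ and $MR\to r\in(0,\infty)$, then
$$M^{k-3}\big[D_{EC}(M,R)-D^\mu_{EC}(M,R)\big]\longrightarrow\frac{\kappa_k^2}{k!}\,\theta\,\Gamma_k(\theta),\tag{11}$$
where $\theta$ is the water level of $(r,1/6)$.

Such a $k$ exists because the Gaussian law is determined by its moments. We deduce the theorem from its Lagrangian form, proved in Appendices B–E. Let $\epsilon=\kappa_kM^{1-k/2}$, the $k$th cumulant of $W_1$. With $H=(\mathsf S_n-c_MI)/\theta$, put
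$$F(\theta)=\inf_U\Big\{I(W;U)+\tfrac12\mathbb E\|W-\mathbb E[W\mid U]\|_H^2\Big\}.$$
Its Gaussian value is $F^G(\theta)=\frac12\sum_{\Omega_n}(\log^+h+\min\{h,1\})$.

**Proposition 4.** Let $\mu$ be as in Thm. 3. If $M\to\infty$, $n\ge M^k$ and $\theta\to\theta_*\in(0,\infty)$, then
$$F^G(\theta)-F(\theta)=\frac{n\epsilon^2}{2\,k!}\big(\Gamma_k(\theta_*)+o(1)\big).\tag{12}$$

*Proof of Thm. 3.* Choose $n=n(M)\ge M^k$ so large that $\delta_{M,n}$ and $\delta_n^G$, evaluated at $(MR,c_M)$, are within $M^{-k}$ of their limits in $n$. Let $-2\theta'$ and $-2\theta''$ be their respective subgradients in the rate at that point. By Lemma 1(c), convexity and (5), both $\theta'$ and $\theta''$ tend to $\theta$.

For every $\vartheta>0$ we have $F(\vartheta)/n=\inf_s\{s+\delta_{M,n}(s,c_M)/2\vartheta\}$, and likewise for $F^G$. Therefore
$$\frac{2\theta'}n(F^G-F)(\theta')\le(\delta_n^G-\delta_{M,n})(MR,c_M)\le\frac{2\theta''}n(F^G-F)(\theta'').$$
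By (12), both bounds equal $\epsilon^2(\theta\Gamma_k(\theta)/k!+o(1))$. Multiply by $M$ and use Lemma 1(b). ∎

### B. Compress-and-Estimate

**Theorem 5.** If $\mu$ is Gaussian, every good sequence has $D^\mu_{CE}(M,R)=D_{CE}(M,R)$, for all $M$ and $R$. For general $\mu$, $D^\mu_{CE}(M,R)/D_{CE}(M,R)\to1$ as $M\to\infty$ and $MR\to r\in(0,\infty)$.

*Proof.* Write $D^\mu_{CE}=M(c_M+d_*)$. Lemma 1(b), applied without decimation to the walk with steps $W_j$, shows that the DRF of $Y$ is $M\delta_M(MR,0)$. For $|s|\le1$, the matrix $(1-s)T^Y+sT^X$ is positive semidefinite by (7), and Lemma 1(a) applies to it with $c=sc_M$. Hence (6) gives
$$s\big(d_*-\delta_M(MR,0)\big)\ge\delta_M(MR,sc_M)-\delta_M(MR,0).$$
In the Gaussian case $\delta_M=\delta^G$. Letting $s\to0$ from both sides gives $d_*=\delta^G+c_M\partial_c\delta^G$ at $(MR,0)$, which is (4) by (5). In general, first let $M\to\infty$ using Lemma 1(c), and then let $s\to0$. ∎

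## V. Analysis and Interpretations

### A. High Rate Characterizations

We have $\min(S-1/6)=1/12$ and $\int\log(S-1/6)=\log\frac{2+\sqrt3}6$. So $\Gamma_k=1$ exactly when $r\ge\log(1+\sqrt3)$, and in that range the limit in (11) is
$$\frac{\kappa_k^2}{k!}\cdot\frac{2+\sqrt3}6\,e^{-2r}.$$
For centered Poisson steps, $k=3$ and $\kappa_3=1$, so the gap tends to $\frac{2+\sqrt3}{36}e^{-2r}$. For the simple random walk, $k=4$ and $\kappa_4=-2$, so the gap is asymptotic to $\frac{2+\sqrt3}{36M}e^{-2r}$.

### B. Discussion

A cumulant of order $k$ couples $k$ frequencies whose sum is zero. If all of them are active, their dependence saves rate, and the tuple has weight one in (10). If exactly one is inactive, the decoder of Appendix E predicts it from the other $k-1$, and the weight is $\Pi/(\Pi+\beta)$. The converse shows that the remaining tuples yield nothing at this order.

In the regime of Thm. 3 the distortion is of order $M$, while the non-Gaussian gain is $O(1)$. By Thms. 2 and 5, the relative loss of CE has the same limit for every step law. That limit is the quantity evaluated in [2], where it is found to be at most about $2.7\%$.

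## VI. Conclusions

We have extended the EC and CE formulas for decimated Gaussian walks, to first order, to steps with a finite moment of order above two. For non-Gaussian steps with all moments finite, we have determined the leading correction to the EC formula when the decimation grows and the rate per sample converges. We do not obtain an exact non-Gaussian formula at fixed $M$ and $R$. The correction under CE, and the correction for fixed $M$ as $R\to0$, remain open.

## Appendix

### A. Proof of Lemma 1

The functions $\delta_{M,n}(\cdot,c)$ are convex and lie between $0$ and $\delta_n^G$. They are therefore Lipschitz on compact subsets of $(0,\infty)$, uniformly for large $n$.

(a) For each matrix $xy^\top$, append to $U$ the number $x^\top W$, rounded to a grid of mesh $n^{-C}$. This costs $O(\log n)$ nats and increases neither distortion. For large $C$, the new error $e$ satisfies $|\mathbb E(x^\top e)(y^\top e)|\le n^{-C}|y|=o(1)$. The two distortions then differ by $o(1)$, and the Lipschitz bound absorbs the extra rate.

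Taking second differences shows that $(\mathsf S_n)_{ij}=\frac{(i-j)^2}{2n}-\frac{|i-j|}2+\text{const}$, with a constant of order $n$. Thus $T^Y-\mathsf S_n$ has entries $u_i+u_j-ij/n$ with $u_i=O(n)$. This and (7) give the last claim.

(b) By (6), $\inf_fD_f\ge M[c_M+d(T^X,MR)]$.

For achievability we follow the blocking idea of [3]. Fix $n$ and $r'<MR$, and take $L\to\infty$ blocks of $n$ samples. Their increment vectors are i.i.d. The source coding theorem [6] describes them at any rate above $r'$, with distortion approaching $d(T^X,r')$.

Round the starting value of each block to a multiple of $1/n$. Encode the successive integer differences $j$ with a prefix code of length $2\log(2+|j|)+O(1)$. These lengths are bounded by i.i.d. variables with mean $O(\log n)$ and a finite exponential moment. So their total is $O(L\log n)$, except with probability exponentially small in $L$.

On the exceptional event the decoder outputs $0$. By Hölder's inequality and the moment assumption, this adds $o(1)$ to the distortion. Rounding adds at most $1/n$ to the root MSE. An incomplete last block is handled by padding. For large $n$ the total rate is below $MR$ per sample, so
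$$\limsup_N\inf_fD_f\le M\big[c_M+\liminf_nd(T^X,r')\big].$$
Let $r'\uparrow MR$ and use (a) and the Lipschitz bound.

(c) The upper bound is $\delta_{M,n}\le\delta_n^G$. For the lower bound we use the coupling argument of [11]. Cap the eigenvalues of $\mathsf S_n-cI$ at $\Lambda$, and let $\delta^G_{n,\Lambda}$ be the corresponding Gaussian DRF. Couple each $W_j$ optimally with a standard Gaussian $W_j^*$. Any channel from $W$ gives $I(W^*;U)\le I(W;U)$, so
$$\sqrt{\delta^G_{n,\Lambda}}\le\sqrt{\delta_{M,n}}+\sqrt\Lambda\,\mathcal W_2(P_{W_1},\mathcal N(0,1)).$$
The last term vanishes as $M\to\infty$, by the central limit theorem and the equality of variances. Finally let $\Lambda\to\infty$, using monotone convergence in (2). ∎

### B. Local polynomials

From now on we work along a sequence as in Prop. 4. Thus $\epsilon=O(M^{-1/2})$ and $\log n=o(n\epsilon^2)$. The notation $O(M^{-\infty})$ means $O(M^{-t})$ for every $t$. The quantities $a,b,\nu,\Pi,\beta$ are formed from the symbol $h$ of $H$. Inside $\langle\cdot\rangle$ they take their limiting values, formed from $h_*=(S-1/6)/\theta_*$.

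A *filter* is a real circulant matrix whose symbol is bounded and Lipschitz on $\Omega_n$, uniformly along the sequence. Examples are $A$, $H^{-1}$, fixed shifts, and products of filters. By Parseval's identity, the entries $B_j$ of a filter at cyclic lag $j$ satisfy $\sum j^2B_j^2=O(1)$. Hence
$$\sum_j|B_j|=O(1),\qquad\sum_{|j|>L}|B_j|=O(L^{-1/2}).\tag{13}$$

A *local field* is a vector $p(x)$ with entries $p_i(x)=P((B_1x)_i,\dots,(B_dx)_i)$. Here the $B_l$ are filters, $d$ is fixed, and $P$ is a polynomial of fixed degree with bounded coefficients. A *local polynomial* is a sum $g=\sum_ip_i$.

The truncations $\bar p$ and $\bar g$ replace $P(z)$ by $P(z)\chi(M^{-\zeta}z)$. The cutoff $\chi$ is smooth, compactly supported and equal to $1$ near $0$, and $\zeta>0$ satisfies $\zeta\deg P\le1/8$. The truncated $P$ and its derivatives of each order are $O(M^{1/8})$. By (13), so are the operator norm of $\nabla^2\bar g$ and the derivatives of $\bar g$ of each order along $e_j-e_{j-1}$, where $e_j$ are the coordinate vectors.

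A random vector $x$ is *tame* if $\|y^\top x\|_{L^s}\le C_s|y|$ for all $s$ and $y$. The vector $W$ is tame by the Marcinkiewicz–Zygmund inequality. Conditional expectations, sums and bounded linear maps preserve tameness.

At a tame argument, truncation changes each value of $P$ and $\nabla P$ by $O(M^{-\infty})$ in every $L^s$. It therefore changes $\mathbb Eg$ by $O(nM^{-\infty})$. Now let $G$ be Gaussian with covariance at most $I$, independent of a tame $x$. The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(g(x+G)\mid x)=O(n)$, and shows that truncation changes this quantity by $O(nM^{-\infty})$.

Write $x\approx x^*$ if both vectors are tame and $\mathbb Eg(x)-\mathbb Eg(x^*)=o(n)$ for every local polynomial $g$. By (13), joint cumulants of order at least three of filtered coordinates of $W$ are $O(\epsilon)$. Hence $W\approx W^*\sim\mathcal N(0,I)$.

**Lemma 6.** Let $x\approx x^*$, and let $G$ be an independent centered Gaussian vector whose covariance is a filter. Let $g$ be a local polynomial and $p,p'$ local fields in the pair $(x,G)$, and let $C$ be a filter. Replacing $x$ by $x^*$ changes $\mathbb E\operatorname{Var}(g\mid x)$ and $\mathbb E\,p^\top Cp'$ by $o(n)$.

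*Proof.* Both quantities are double sums over sites $i$ and $i+j$. For a fixed lag $j$, the sum over $i$ is the expectation of a local polynomial in $x$, so it changes by $o(n)$.

Each summand is a bounded sum of terms, each containing a lag-$j$ entry of a filter and otherwise of bounded expectation. For $p^\top Cp'$ that filter is $C$. For the variance, Isserlis' formula shows that every surviving term contains a pairing between the two sites. By (13), the lags $|j|>L$ contribute $O(nL^{-1/2})$. Let $L\to\infty$. ∎

A *kernel* is a symmetric finite sum $\psi=\sum_\alpha\prod_{l=1}^k\hat B_{\alpha l}(\omega_l)$, where the $\hat B_{\alpha l}$ are real even symbols of circulants $B_{\alpha l}$. For a circulant covariance $\Sigma$, set
$$[\psi]_\Sigma(x)=\frac1{k!}\sum_{\alpha,i}:\!\prod_l(B_{\alpha l}x)_i\!:_\Sigma .$$
The Wick product [12] is formed as though $x\sim\mathcal N(0,\Sigma)$. Let $\langle\cdot\rangle_n$ be the average over tuples in $\Omega_n^k$ with zero sum. Then
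$$\mathbb E\,[\psi]_{\Sigma+\Sigma'}(x+G)=[\psi]_\Sigma(x)\quad\text{for fixed }x\text{ and }G\sim\mathcal N(0,\Sigma'),\tag{14}$$
$$\mathbb E[\psi]_\Sigma(x)=0,\quad\mathbb E[\psi]_\Sigma(x)^2=\frac n{k!}\Big\langle\psi^2\prod_l\hat\Sigma(\omega_l)\Big\rangle_n\quad\text{for }x\sim\mathcal N(0,\Sigma),\tag{15}$$
$$\mathbb E[\psi]_I(W)=\frac{n\epsilon}{k!}\langle\psi\rangle_n.\tag{16}$$
The first two are the standard Wick identities, combined with $\sum_j\prod_l(B_l)_j=\langle\prod_l\hat B_l(\omega_l)\rangle_n$. For (16), the mean of a Wick monomial in $W$ is a sum of products of cumulants, over partitions into blocks of size at least three. By the choice of $k$, only the one-block partition contributes.

A kernel is *admissible* if its factors are fixed smooth functions, each compactly supported in $\{h_*>1\}$ or in $\{h_*<1\}$. For large $M$, such factors are supported on active or on inactive frequencies of $h$, respectively. Write $\psi=\psi_0+\psi_1+\psi_2$ for the restrictions to $\nu=0$, $\nu=1$ and $\nu\ge2$. Summing over the products whose only inactive factor is the first, define
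$$q(x)=\frac1{(k-1)!}\sum_\alpha B_{\alpha1}p_\alpha(x),\qquad p_\alpha(x)_i=\ :\!\prod_{l\ge2}(B_{\alpha l}x)_i\!:_A .$$
The vector $q(x)$ contains only inactive frequencies and depends only on the active part of $x$. Inactive factors have no Wick contractions under $A$, so $[\psi_1]_A(x)=x^\top q(x)$. For $x\sim\mathcal N(0,A)$ and a symmetric circulant $C$, the computation behind (15) gives
$$\mathbb E\,q^\top Cq=\frac n{k!}\big\langle\psi_1^2\,\Pi\,\hat C(\omega_{\rm in})\big\rangle_n,\tag{17}$$
where $\omega_{\rm in}$ is the inactive entry of the tuple.

The tuples with some $h_*(\omega_l)=1$ have measure zero. Away from them, admissible kernels uniformly approximate every compactly supported continuous symmetric function of $(|\omega_1|,\dots,|\omega_k|)$, with supports in a fixed compact set. This follows from the Stone–Weierstrass theorem. We may therefore optimize the quadratic expressions in $\psi$ below pointwise, after taking the limit along the sequence.

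### C. Two inequalities

The first inequality is a two-sided relative of the variance bounds for convex functions in [13], [14].

**Lemma 7.** Let $G$ be Gaussian with covariance at most $I$. Let $f$ be bounded and smooth, with $\|\nabla^2f\|\le\eta<1$. Then
$$\frac{\operatorname{Var}f(G)}{2(1+\eta)}\le\log\mathbb Ee^{f(G)}-\mathbb Ef(G)\le\frac{\operatorname{Var}f(G)}{2(1-\eta)}.$$

*Proof.* We may take $G=Z_1$ for a standard Brownian motion $Z$. The Boué–Dupuis formula [15] states that
$$\log\mathbb Ee^{f(G)}=\sup_u\mathbb E\Big[f\Big(G+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big]$$
over adapted square-integrable drifts. Let $z_t=\mathbb E[\nabla f(G)\mid\mathcal F_t]$. By the Clark–Ocone formula, $\operatorname{Var}f(G)=\mathbb E\int_0^1|z_t|^2dt$. By Taylor's theorem, the objective lies between the two values
$$\mathbb Ef(G)+\mathbb E\int_0^1\Big(z_t^\top u_t-\frac{1\pm\eta}2|u_t|^2\Big)dt .$$
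Maximize each over $u$. ∎

The second inequality supplies a substitute for the reciprocal density of $W_1$, which may not exist.

**Lemma 8.** For large $M$ there is a function $\rho$, with $M^{-k}\le\rho\le M^{k+1}$, such that
$$\mathbb E\log\rho(W_1)\ge\tfrac12\log(2\pi e)-\frac{\epsilon^2}{2\,k!}-o(\epsilon^2)\tag{18}$$
and
$$\mathbb E\big[\rho(W_1)e^{-V(W_1)}\big]\le(1+o(\epsilon^2))\int_{\mathbb R}e^{-V(t)}dt.\tag{19}$$
For any fixed constants $C_l$, the bound (19) is uniform over smooth $V$ with $V''\ge1$ and $|V^{(l)}|\le C_l$ for all $l\ge2$.

*Proof.* Let $\gamma$ be the standard normal density and $\mathrm{He}_l$ the monic Hermite polynomials. We use the Edgeworth expansion for smooth test functions, which requires only moments [16], [17]. It gives constants $s,C$ and a polynomial $\tau=\sum_{j=1}^sM^{-j/2}\tau_j$ such that
$$\Big|\mathbb E\varphi(W_1)-\int_{\mathbb R}\varphi(1+\tau)\gamma\Big|\le CM^{-2k-1}\max_{l\le s}\|\varphi^{(l)}\|_\infty.\tag{20}$$
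Each $\tau_j$ is a fixed combination of Hermite polynomials of positive degree. Here $\tau_j=0$ for $j<k-2$, and $\tau_{k-2}=\kappa_k\mathrm{He}_k/k!$.

Let $\ell=\sqrt{2k\log M}$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[-\ell,\ell]$ and to $0$ outside $[-\ell-1,\ell+1]$, with derivatives bounded independently of $M$. On its support, $\tau=o(1)$ and $1/\gamma\le M^{k+o(1)}$. Set
$$\rho=\frac{\chi}{(1+\tau)\gamma}+M^{-k}.$$

For (19), normalize $\min V=0$. Then each derivative of $e^{-V}$ is uniformly bounded, and $\int_{\mathbb R} e^{-V}\ge\sqrt{2\pi/C_2}$. Apply (20) to $\varphi=\chi e^{-V}/((1+\tau)\gamma)$, whose derivatives are $O(M^{k+1})$. The left side of (19) is at most $\int_{\mathbb R} e^{-V}+O(M^{-k})$, and $M^{-k}=o(\epsilon^2)$.

For (18), apply (20) to a smooth majorant of the tail indicator. This gives $\mathbb P(|W_1|>\ell)\le M^{-k+o(1)}$. By Hölder's inequality, this event contributes $o(\epsilon^2)$ to the mean of $\log\rho$ and of each polynomial below. For $|w|\le\ell$,
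$$\log\rho(w)\ge\tfrac12\log2\pi+\tfrac12w^2-\tau+\tfrac12\tau^2-|\tau|^3 .$$
We have $\mathbb E\,\mathrm{He}_k(W_1)=\epsilon$, and $\mathbb E\,\mathrm{He}_l(W_1)=O(\epsilon)$ for each $l\ge1$. Hence $\mathbb E\tau$ and $\mathbb E\tau^2$ both equal $\epsilon^2/k!+o(\epsilon^2)$, while $\mathbb E|\tau|^3=O(|\epsilon|^3)$. ∎

### D. Proof of Prop. 4: converse

Choose $U$ whose Lagrangian cost $\mathcal L$ is at most $F+1\le F^G+1$, and let $m=\mathbb E[W\mid U]$. Let $J=(I-A)^{-1}$, with symbol $\max\{h,1\}$, and let $Q$ have symbol $b$. The vector $v=J^{-1}Hm$ is tame, because $J^{-1}H\preceq I$.

For a local polynomial $g$, put
$$V(w)=\tfrac12\|w-m\|_H^2+\tfrac12\|w\|^2_{J-H}-\epsilon\bar g(w)=\tfrac12\|w-v\|_J^2+\tfrac12\|v\|_Q^2-\epsilon\bar g(w).$$
The second form follows by completing the square at each frequency.

*Step 1: passage to Lebesgue measure.* Fix $m$. Let $\mathcal Z_j$ be the integral of $e^{-V}$ against Lebesgue measure in coordinates $1,\dots,j$ and against $\rho\,dP_{W_1}$ in each remaining coordinate. We claim that, uniformly in $m$,
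$$\log\mathcal Z_0\le\log\mathcal Z_n+o(n\epsilon^2).\tag{21}$$
Along the first coordinate, $1/2\le V''=O(n^2)$. Thus $\sup_te^{-V}\le O(n)\int_{\mathbb R} e^{-V}dt$. Since $\rho\le n^2$, we get $\mathcal Z_0\le n^{O(1)}\mathcal Z_1$.

For $j\ge2$, coordinate $j-1$ already carries Lebesgue measure. We may therefore substitute $(w_{j-1},w_j)=(s-t,t)$ and integrate first along $e_j-e_{j-1}$. This direction cancels the singularity of $S$:
$$\|e_j-e_{j-1}\|_J^2=\frac1n\sum_{\Omega_n}4\sin^2(\omega/2)\max\{h,1\}\in\big[2,\max\{4,1/\theta\}\big].$$
The derivatives of $\epsilon\bar g$ along it are $o(1)$. So (19) gives $\mathcal Z_{j-1}\le(1+o(\epsilon^2))\mathcal Z_j$, which proves (21).

*Step 2: a lower bound for each $g$.* The Donsker–Varadhan inequality, applied conditionally on $U$, gives
$$I(W;U)\ge n\,\mathbb E\log\rho(W_1)-\mathbb EV(W)-\mathbb E\log\mathcal Z_0 .$$
For an independent $G\sim\mathcal N(0,I-A)$,
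$$\log\mathcal Z_n=\tfrac n2\log2\pi-\tfrac12\log\det J-\tfrac12\|v\|_Q^2+\log\mathbb E\big[e^{\epsilon\bar g(v+G)}\mid v\big].$$
Also $F^G=\frac12(n-\operatorname{tr}(J-H)+\log\det J)$. Combine these with (18), (21) and Lemma 7, and remove the truncation. The result is
$$\begin{aligned}\mathcal L-F^G\ge{}&-\frac{n\epsilon^2}{2\,k!}+\frac12\mathbb E\|v\|_Q^2+\epsilon\,\mathbb E\big[g(W)-g(v+G)\big]\\&-\frac{\epsilon^2}2\mathbb E\operatorname{Var}\big(g(v+G)\mid v\big)-o(n\epsilon^2).\end{aligned}\tag{22}$$

*Step 3: the structure of $v$.* The left side of (22) is at most $1$. Taking $g=0$ gives
$$\mathbb E\|v\|_Q^2=O(n\epsilon^2).\tag{23}$$
Taking $\pm g$ gives $\mathbb Eg(v+G)=\mathbb Eg(W)+O(n|\epsilon|)$, so $v+G\approx W^*$. By Wick ordering, every local polynomial in $v$ equals $\mathbb E[g(v+G)\mid v]$ for some local polynomial $g$. Hence $v\approx v^*\sim\mathcal N(0,A)$.

*Step 4: the choice of $g$.* Take $g=[\psi]_I$, with $\psi$ admissible and $\psi_0=0$. By (16), $\mathbb Eg(W)=\frac{n\epsilon}{k!}(\langle\psi\rangle+o(1))$. By (14),
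$$\mathbb E[g(v+G)\mid v]=v^\top q(v)+[\psi_2]_A(v).$$

The last term is a finite sum of expressions $\sum_i(Bv)_i(B'v)_i\,p_i(v)$, with $B,B'$ inactive factors and $p$ a local field. Since $b$ is bounded below on their supports, (23) gives $\mathbb E|Bv|^2+\mathbb E|B'v|^2=O(n\epsilon^2)$. Replacing $p$ by $\bar p$ shows that
$$\mathbb E[\psi_2]_A(v)=O(n\epsilon^2M^{1/8})+O(nM^{-\infty})=o(n|\epsilon|).$$

For the first term, complete the square, with $Q^+$ the pseudoinverse of $Q$. Each $BQ^+B'$ is a filter, so Lemma 6 and (17) give
$$\mathbb E\Big[\tfrac12\|v\|_Q^2-\epsilon\,v^\top q(v)\Big]\ge-\frac{\epsilon^2}2\mathbb E\,q^\top Q^+q=-\frac{n\epsilon^2}{2\,k!}\big(\langle\psi_1^2\Pi/\beta\rangle+o(1)\big).$$

Finally, $v^*$ has no inactive component, so $\mathbb E[g(v^*+G)\mid v^*]=0$. By Lemma 6 and (15), the expected variance in (22) is $\frac n{k!}(\langle\psi^2\rangle+o(1))$. Altogether,
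$$\liminf\frac{k!\,(F-F^G)}{n\epsilon^2}\ge-\frac12+\Big\langle\psi-\frac12\psi^2-\frac12\psi_1^2\,\frac\Pi\beta\Big\rangle .$$
The maximizer is $\psi=1$ on $\{\nu\ge2\}$ and $\psi=\beta/(\Pi+\beta)$ on $\{\nu=1\}$. The supremum of the right side is therefore $-\Gamma_k(\theta_*)/2$.

### E. Proof of Prop. 4: achievability

Take an admissible $\psi$ with $\psi_2=0$, and let $g_0=[\psi_0]_A$. Let $\bar q$ be $q$ with each $p_\alpha$ truncated. It still contains only inactive frequencies.

Let $\lambda$ be the probability law with density proportional to $e^{\epsilon\bar g_0}$ with respect to $\mathcal N(0,A)$. Use the reconstruction
$$\hat w(u)=u+\epsilon H^{-1}\bar q(u).$$
Consider the channel whose density with respect to $\lambda$ is proportional to $\exp(-\frac12\|W-\hat w(u)\|_H^2)$. Mutual information is at most the expected divergence of the channel output from $\lambda$, so
$$F\le-\mathbb E\log\int e^{-\frac12\|W-\hat w(u)\|_H^2}\lambda(du).$$
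When $\psi=0$, the channel is (8) and the bound equals $F^G$. In general $u^\top\bar q(u)=0$ on the support of $\lambda$. Hence, with $U$ given by (8) and $U^*\sim\mathcal N(0,A)$,
$$F\le F^G+\log\mathbb Ee^{\epsilon\bar g_0(U^*)}-\mathbb E\log\mathbb E[e^{\Phi}\mid W],\tag{24}$$
where
$$\Phi=\epsilon\bar g_0(U)+\epsilon W^\top\bar q(U)-\tfrac{\epsilon^2}2\|\bar q(U)\|^2_{H^{-1}} .$$
By Lemma 7 and (15), the middle term of (24) is $\frac{n\epsilon^2}{2\,k!}(\langle\psi_0^2\Pi\rangle+o(1))$.

In $W^\top\bar q(U)$, clip each coefficient $(B_{\alpha1}W)_i$ to $[-M^{1/8},M^{1/8}]$. Uniformly in $U$, this changes $\Phi$ by at most a function of $W$ with mean $O(nM^{-\infty})$. The Hessian of the clipped $\Phi$ in $U$ is $O(|\epsilon|M^{1/4})=o(1)$, so Lemma 7 applies given $W$.

The last term of $\Phi$ has gradient of norm $O(\epsilon^2M^{1/4}\sqrt n)$. By the Poincaré inequality, its conditional variance is $o(n\epsilon^2)$. Removing the clipping and truncation as in Appendix B, and writing $g=g_0(U)+W^\top q(U)$, we obtain
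$$\mathbb E\log\mathbb E[e^\Phi\mid W]=\epsilon\,\mathbb Eg+\frac{\epsilon^2}2\mathbb E\operatorname{Var}(g\mid W)-\frac{\epsilon^2}2\mathbb E\|q(U)\|_{H^{-1}}^2+o(n\epsilon^2).$$

Let $\Sigma$ have symbol $a$ at active frequencies and $1$ at inactive ones. Then $g=[\psi]_\Sigma(\Sigma W+G')$, and $G'$ has covariance $\Sigma-\Sigma^2$. By (14), $\mathbb E[g\mid W]=[\psi\Pi]_I(W)$. We evaluate the mean by (16). For the other two terms, we pass to Gaussian $W$ by Lemma 6 and use (15) and (17). Up to factors $n/k!$ and errors $o(n)$,

- $\mathbb Eg/\epsilon$ is $\langle\psi\Pi\rangle$;
- $\mathbb E\operatorname{Var}(g\mid W)$ is $\langle\psi^2(\Pi-\Pi^2)\rangle$;
- $\mathbb E\|q(U)\|^2_{H^{-1}}$ is $\langle\psi_1^2\Pi(1+\beta)\rangle$.

Substituting in (24) gives
$$\limsup\frac{k!\,(F-F^G)}{n\epsilon^2}\le\Big\langle-\psi\Pi+\frac12\psi^2\,\Pi(\Pi+\beta)\Big\rangle .$$
The minimizer on $\{\nu\le1\}$ is $\psi=1/(\Pi+\beta)$, so the infimum is $-\Gamma_k(\theta_*)/2$. This matches the converse and proves (12). ∎
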